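\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand\EE{\mathbb E}
\newcommand\PP{\mathbb P}
\newcommand\RR{\mathbb R}
\newcommand\FF{\mathbb F}
\newcommand\bbA{\mathbb A}
\newcommand\cE{\mathcal E}
\newcommand\cF{\mathcal F}
\newcommand\cL{\mathcal L}
\newcommand\cP{\mathcal P}
\newcommand\cW{\mathcal W_1}
\newcommand\ualpha{\underline{\alpha}}
\newcommand\NC{\mathrm{NC}}
\newcommand\CO{\mathrm{C}}

\title{A Short Proof of Approximate Equilibrium\\ in Mixed Mean Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
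Mixed mean field games describe large populations in which cooperation and competition coexist, either within each agent or as two groups of agents. Dayan{\i}kl{\i} and Lauri\`ere showed that their equilibria are approximate equilibria of the finite-agent games when the drift is the control, the volatility is constant, the control cost is quadratic, and the other costs are bounded and Lipschitz. We give a short, self-contained proof of this result for both models. The effect of one agent's deviation on the population is bounded in terms of her own cost and then absorbed into that cost. This removes the preliminary restriction on deviations, the localization of the state and the time regularity estimates of the original proof. The errors are explicit in every dimension, and no continuity in the state is used. For cooperative costs that are Lipschitz in all their arguments, we also treat arbitrary joint deviations of a cooperative group that interacts through its empirical distribution.
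\end{abstract}

\section{Introduction}

\subsection{Background}

A mean field game (MFG) replaces a large population of competing agents by one representative agent facing a flow of distributions \citep{HMC06,LL07}. With common pool resources in mind, \citet{DL25} proposed two ways of adding cooperation to this picture. In the \emph{mixed individual} (MI) model, an agent's cost involves both the population's distribution and the law of her own state. In the \emph{mixed population} (MP) model, selfish agents interact with a group that minimizes its average cost.

The result that justifies these models is the approximate equilibrium theorem \citep[Theorem~1 for MI and Theorem~3 for MP]{DL25}. It says that if many agents follow the mean field solution, then no selfish agent gains much by deviating, and neither does the cooperative group. It concerns agents who control their drift at a quadratic cost and whose remaining costs are bounded and Lipschitz. Our purpose is to prove it as simply as we can.

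\subsection{Literature review}

The scheme for proving such results goes back to \citet{HMC06}. One compares the finite-agent cost with the mean field cost, using the law of large numbers and the fact that a deviation moves only one atom of the empirical distribution. We keep this scheme. When the drift is bounded, as in \citet{DT26}, the moved atom is harmless. With unbounded controls it can be sent arbitrarily far. The usual remedy is to dispose first of deviations with large energy and then to estimate the others uniformly; see \citet{CD13}, \citet{Car13} and, recently, \citet[Remark~4.9]{FMP26}.

Approximate equilibria between a cooperative and a non-cooperative population were obtained under different hypotheses by \citet{Fuj19}, and linear-quadratic mixed models appear in \citet{DL24}. For the theorem considered here, the only earlier proof we know is that of \citet{DL25}. It restricts the energy of the deviation, confines the state to a ball by a maximal inequality, invokes the estimates of \citet{FG15}, and makes them uniform in time by an equicontinuity argument.

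A cooperative group that interacts through its own empirical distribution raises a different question, the convergence problem of mean field control. Qualitative results are due to \citet{Lac17} and \citet{DPT22}. \citet{Mun26} obtained sharp rates on the torus with non-degenerate noise, by shadowing each realization of the particle system with a flow that is repeatedly recoupled to it. \citet{LT26} obtained rates on $\RR^d$ by applying a conditional law of large numbers at each time step. We borrow both ideas for Theorem~\ref{thm:emp}, and only there.

\subsection{Contributions and paper outline}

Our main contribution is a two-step proof of the approximate equilibrium theorem, under hypotheses implied by the original ones. Once the costs are normalized to be nonnegative, an agent's cost dominates the energy of her control. If $V$ is the mean field value and $J^N$ is the cost of \emph{any} deviation in the $N$-agent game, this gives
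\[
 V\le J^N+c\,\delta_N+\frac cN\,(T+V+J^N),
\]
where $T$ is the horizon, $c$ is a constant and $\delta_N$ is a sampling error. It remains to solve for $J^N$. Absorption is a familiar use of coercivity. The point here is that, together with the uniform Lipschitz bound, it leaves no cases to distinguish and nothing to localize. The only auxiliary fact is an elementary bound on $\delta_N$, which we prove.

Section~\ref{sec:models} presents the models and the theorem (Theorems~\ref{thm:MI} and~\ref{thm:MP}). Appendices~\ref{app:MI} and~\ref{app:MP} contain its entire proof. Section~\ref{sec:variants} and Appendix~\ref{app:variants} cover two variants of the formulation and are not used in that proof. We do not revisit the forward-backward characterizations or the fisheries application of \citet{DL25}.

\section{Mixed mean field models}
\label{sec:models}

\subsection{Probabilistic background}
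\label{sec:background}

Fix a horizon $T>0$ and dimensions $d,m\ge1$, and write $[N]=\{1,\dots,N\}$. Let $\cP_2$ be the set of probability measures on $\RR^d$ with finite second moment, $\cW$ the $1$-Wasserstein distance, and $\cL(X)$ the law of $X$.

We work on a filtered probability space $(\Omega,\cF,\FF,\PP)$. The \emph{data} of an agent are an $\cF_0$-measurable initial state $\zeta\in L^2$ and an $m$-dimensional Wiener process $W$. The data of different agents are independent, and their noises together form an $\FF$-Wiener process. The set $\bbA$ of controls consists of the progressively measurable $\RR^d$-valued processes of finite energy. The energy and the state associated with $\alpha$ are
\[
 \cE(\alpha)=\frac12\,\EE\int_0^T|\alpha_t|^2dt,
 \qquad
 X^\alpha_t=\zeta+\int_0^t\alpha_s\,ds+\sigma W_t,
\]
where $\sigma\in\RR^{d\times m}$ is constant and may be degenerate. With $|\sigma|$ the Frobenius norm,
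\begin{equation}
\label{eq:moment}
 \|X^\alpha_t\|_{L^2}\le\|\zeta\|_{L^2}+\sqrt{2T\cE(\alpha)}+|\sigma|\sqrt T .
\end{equation}

All running costs $F$ and terminal costs $g$ are bounded Borel functions of $(x,\mu,\mu')\in\RR^d\times\cP_2\times\cP_2$. Adding constants to them does not affect any notion of equilibrium, so \emph{we take them nonnegative}. To treat both at once, we set $F_t=F$ for $t<T$, $F_T=g$, and let $\tau$ be Lebesgue measure on $[0,T]$ plus a unit mass at $T$. Lipschitz continuity in a measure refers to $\cW$ and is uniform in the other arguments. The Lipschitz constant is always called $L$, and
\[
 c=L(T+1),\qquad r_n=n^{-1/(2d+2)} .
\]
The letter $C$ denotes constants depending only on $d$, $T$, $L$, the volatilities, the second moments of the initial states and the bounds on the costs.

\subsection{Mixed individual mean field model}

\subsubsection{Finite population model}

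There are $N$ agents with identically distributed data $(\zeta^i,W^i)$. A control profile $\ualpha\in\bbA^N$ produces states $X^i$ and the empirical distribution $\mu^N_t=\frac1N\sum_j\delta_{X^j_t}$. Agent $i$ pays
\[
 J^N(\alpha^i;\ualpha^{-i})=\cE(\alpha^i)+\EE\int F_t\big(X^i_t,\mu^N_t,\cL(X^i_t)\big)\,\tau(dt).
\]

\begin{definition}
A profile is an {\bf $\epsilon$-Nash equilibrium} if no agent can lower her cost by more than $\epsilon$ by switching to another control in $\bbA$.
\end{definition}

\subsubsection{Mean field model}

Against a deterministic flow $\mu=(\mu_t)_t$, the representative agent pays
\begin{equation}
\label{eq:J}
 J(\alpha;\mu)=\cE(\alpha)+\EE\int F_t\big(X^\alpha_t,\mu_t,\cL(X^\alpha_t)\big)\,\tau(dt).
\end{equation}

\begin{definition}
A pair $(\hat\alpha,\hat\mu)$ is an {\bf MI equilibrium} if $\hat\alpha$ minimizes $J(\cdot;\hat\mu)$ over $\bbA$ and $\hat\mu_t=\cL(X^{\hat\alpha}_t)$ for all $t$. Its value is $V=J(\hat\alpha;\hat\mu)$.
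\end{definition}

As in \citet{DL25}, the representative agent has the same admissible controls as the agents of the finite game. That is, optimality means
\begin{equation}
\label{eq:opt}
 V\le J(\alpha;\hat\mu)\quad\text{for every $\alpha\in\bbA$, used with the data of any agent $i$.}
\end{equation}
This is also how it enters their proof (Appendix~A.1, end of Step~2). Section~\ref{sec:own} discusses a weaker requirement. Testing the zero control gives $\cE(\hat\alpha)\le V\le T\|F\|_\infty+\|g\|_\infty$.

\subsubsection{Approximate equilibrium result}

In the \emph{induced profile} $\hat\ualpha$, the triples $(\zeta^i,W^i,\hat\alpha^i)$ are independent copies of $(\zeta,W,\hat\alpha)$. For a feedback control, this means that each agent applies the feedback to her own state. Let $\hat\mu^N_t$ be the resulting empirical distribution, and define the \emph{sampling error}
\[
 \delta_N=\sup_{t\le T}\EE\,\cW(\hat\mu^N_t,\hat\mu_t).
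\]

\begin{theorem}[$\epsilon$-Nash property, MI model]
\label{thm:MI}
In the setting of Section~\ref{sec:background}, let $F$ and $g$ be $L$-Lipschitz in $\mu$. For every $N\ge1$, the profile induced by an MI equilibrium is an $\epsilon_N$-Nash equilibrium, with
\[
 \epsilon_N=2c\,\delta_N+\frac{c\,(T+2V)}{N}\le C\,r_N .
\]
\end{theorem}

See Appendix~\ref{app:MI} for the proof. Since $r_N\to0$, this contains Theorem~1 of \citet{DL25}, which also assumes $d=m=1$ and Lipschitz continuity in $x$. The exponent in $r_N$ is not optimal, and any better bound on $\delta_N$, such as those of \citet{FG15}, can be inserted in the formula.

\subsection{Mixed population mean field model}

\subsubsection{Finite population model}

There are $N^\NC$ non-cooperative agents and $N^\CO$ cooperative agents. Each group $\pi\in\{\NC,\CO\}$ has its own initial law, volatility and costs $F^\pi,g^\pi$. We write $\mu^{N,\pi}_t$ for its empirical distribution. Non-cooperative agent $i$ pays
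\[
 \cE(\alpha^{i,\NC})+\EE\int F^\NC_t\big(X^{i,\NC}_t,\mu^{N,\NC}_t,\mu^{N,\CO}_t\big)\,\tau(dt),
\]
and the cooperative group pays
\begin{equation}
\label{eq:group}
 \frac1{N^\CO}\sum_{i=1}^{N^\CO}\Big[\cE(\alpha^{i,\CO})
 +\EE\int F^\CO_t\big(X^{i,\CO}_t,\mu^{N,\NC}_t,\cL(X^{i,\CO}_t)\big)\,\tau(dt)\Big].
\end{equation}

\begin{definition}
A profile is an {\bf $(\epsilon^\NC,\epsilon^\CO)$-equilibrium} if
\begin{itemize}
 \item[i.] no non-cooperative agent can lower her cost by more than $\epsilon^\NC$ by changing her control;
 \item[ii.] the cooperative group cannot lower its cost by more than $\epsilon^\CO$ by switching to any element of $\bbA^{N^\CO}$.
\end{itemize}
\end{definition}

\subsubsection{Mean field model}

Given flows $\hat\mu^\NC$ and $\hat\mu^\CO$, the two representative agents, each with the dynamics of her group, pay
\begin{align*}
 J^\NC(\alpha)&=\cE(\alpha)+\EE\int F^\NC_t\big(X^\alpha_t,\hat\mu^\NC_t,\hat\mu^\CO_t\big)\,\tau(dt),\\
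 J^\CO(\alpha)&=\cE(\alpha)+\EE\int F^\CO_t\big(X^\alpha_t,\hat\mu^\NC_t,\cL(X^\alpha_t)\big)\,\tau(dt).
\end{align*}

\begin{definition}
An {\bf MP equilibrium} consists of controls $\hat\alpha^\pi$ and flows $\hat\mu^\pi$, for $\pi\in\{\NC,\CO\}$, such that $\hat\alpha^\pi$ minimizes $J^\pi$ over $\bbA$, in the sense of~\eqref{eq:opt}, and $\hat\mu^\pi_t=\cL(X^{\hat\alpha^\pi}_t)$ for all $t$. Its values are $V^\pi=J^\pi(\hat\alpha^\pi)$.
\end{definition}

\subsubsection{Approximate equilibrium result}

We define the induced profile and the sampling errors $\delta^\NC,\delta^\CO$ group by group, as above.

\begin{theorem}[$\epsilon$-equilibrium property, MP model]
\label{thm:MP}
In the setting of Section~\ref{sec:background}, let $F^\NC,g^\NC$ be $L$-Lipschitz in each of $\mu$ and $\mu'$, and let $F^\CO,g^\CO$ be $L$-Lipschitz in $\mu$. For all $N^\NC,N^\CO\ge1$, the profile induced by an MP equilibrium is an $(\epsilon^\NC,\epsilon^\CO)$-equilibrium, with
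\[
 \epsilon^\NC=2c\,(\delta^\NC+\delta^\CO)+\frac{c\,(T+2V^\NC)}{N^\NC},
 \qquad
 \epsilon^\CO=2c\,\delta^\NC .
\]
Moreover, $\delta^\pi\le C\,r_{N^\pi}$ for both groups.
\end{theorem}

See Appendix~\ref{app:MP} for the proof. This contains Theorem~3 of \citet{DL25}, where all four costs are Lipschitz in $(x,\mu,\mu')$.

\section{Two variants of the formulation}
\label{sec:variants}

\subsection{A representative agent who observes only her own data}
\label{sec:own}

One may prefer to require optimality of $\hat\alpha$ only among controls adapted to the agent's own data. A deviating agent also observes the others, which lets her randomize. Since $F$ need not be continuous in $\mu'$, it is not obvious that this is useless.

Call a finite-energy control \emph{randomized} if $\alpha_t=a(t,U,\zeta,W_{\cdot\wedge t})$, where $a$ is Borel and $U$ is a random element of a Polish space, independent of $(\zeta,W)$.

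\begin{proposition}[Randomization does not help]
\label{prop:rand}
Let $F,g$ be bounded and Borel, and fix a flow $\mu$. The cost~\eqref{eq:J} of any randomized control is at least the infimum of $J(\cdot;\mu)$ over controls adapted to $(\zeta,W)$. The same holds for $J^\NC$ and $J^\CO$.
\end{proposition}

See Appendix~\ref{app:rand} for the proof. Suppose that $\FF$ is the completed filtration generated by the data of all the agents. Then every control of agent $i$ agrees $dt\otimes d\PP$-a.e.\ with a randomized one, with $U$ the data of the other agents. In this case the weaker requirement implies~\eqref{eq:opt}, and Theorems~\ref{thm:MI} and~\ref{thm:MP} apply unchanged.

\subsection{A cooperative group with empirical interaction}

The cost~\eqref{eq:group} is the one in the statement of \citet[Theorem~3]{DL25}. The proof in their Appendix~B.1 works instead with $\mu^{N,\CO}_t$ in place of $\cL(X^{i,\CO}_t)$, and with deviations made of independent copies of one control. The result holds for this cost too, with no such restriction on deviations.

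\begin{theorem}[Empirical cooperative cost]
\label{thm:emp}
Under the assumptions of Theorem~\ref{thm:MP}, let $F^\CO,g^\CO$ also be $L$-Lipschitz in each of $x$ and $\mu'$. Replace $\cL(X^{i,\CO}_t)$ by $\mu^{N,\CO}_t$ in~\eqref{eq:group}. Then the conclusion of Theorem~\ref{thm:MP} holds with the same $\epsilon^\NC$ and with $\epsilon^\CO=C\big(r_{N^\NC}+r_{N^\CO}^{1/3}\big)$.
\end{theorem}

See Appendix~\ref{app:emp} for the proof, which aims at brevity rather than a good rate.

\section{Conclusion}

For drift control with quadratic cost and bounded Lipschitz couplings, the approximate equilibrium property of both mixed models follows from one cost comparison, one absorption and the law of large numbers. The agent's own law, which distinguishes these models from classical MFGs, is the same on both sides of the comparison and never has to be estimated. The argument does use the fact that a deviation leaves the other agents' states unchanged. Drifts that depend on the population, or on a shared resource, would need a further stability estimate.

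\appendix

\section{Proofs for the MI model}
\label{app:MI}

\begin{proof}[Proof of Theorem~\ref{thm:MI}]
Let agent $i$ use an arbitrary $\alpha\in\bbA$ while the others follow $\hat\ualpha$. Write $J^N(\alpha)$ for her cost, and $J(\alpha)$ for $J(\alpha;\hat\mu)$ computed with her data.

\medskip\noindent{\bf Step 1: Comparison.}
The two costs involve the same control, the same state and the same individual law. They differ only in that one has $\mu^N_t$ where the other has $\hat\mu_t$. The measure $\mu^N_t$ is obtained from $\hat\mu^N_t$ by translating one atom of mass $1/N$ by $\int_0^t(\alpha_s-\hat\alpha^i_s)ds$. The Lipschitz property and the triangle inequality therefore give
\begin{equation}
\label{eq:compare}
 |J^N(\alpha)-J(\alpha)|\le c\,\delta_N+\frac cN\,\EE\int_0^T|\alpha_t-\hat\alpha^i_t|\,dt .
\end{equation}
In particular, $J^N(\hat\alpha^i)\le V+c\,\delta_N$.

\medskip\noindent{\bf Step 2: Absorption.}
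Since $|a-\hat a|\le1+\frac12|a|^2+\frac12|\hat a|^2$ and $F,g\ge0$, the expectation in~\eqref{eq:compare} is at most $T+J^N(\alpha)+V$. As $V\le J(\alpha)$, we get
\[
 V-J^N(\alpha)\le c\,\delta_N+\frac cN\big(T+J^N(\alpha)+V\big),
\]
or equivalently
\[
 \Big(1+\frac cN\Big)\big(V-J^N(\alpha)\big)\le c\,\delta_N+\frac cN(T+2V).
\]
The right-hand side is nonnegative, so it also bounds $V-J^N(\alpha)$. With the last inequality of Step~1, this yields $J^N(\hat\alpha^i)\le J^N(\alpha)+\epsilon_N$. Finally, $\delta_N\le Cr_N$ by~\eqref{eq:moment} and Lemma~\ref{lem:LLN} below.
\end{proof}

The lemma is a one-scale form of the classical partition argument of \citet{Dud69}.

\begin{lemma}[Sampling error]
\label{lem:LLN}
Let $\nu_n$ be the empirical distribution of $n$ independent square-integrable random vectors in $\RR^d$, and let $\nu$ be the average of their laws. Then
\[
 \EE\,\cW(\nu_n,\nu)\le C_d\,r_n\Big(\int|x|^2\,\nu(dx)\Big)^{1/2},
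\]
where $C_d$ depends only on $d$.
\end{lemma}

\begin{proof}
By scaling, we may assume $\int|x|^2d\nu=1$. Let $k=\lceil1/r_n\rceil$. For $|x|\le k$, obtain $q(x)$ by rounding each coordinate of $x$ toward zero to a multiple of $1/k$. For $|x|>k$, set $q(x)=0$. Then $|q(x)|\le|x|$, $|x-q(x)|\le(\sqrt d+|x|^2)/k$, and $q$ takes at most $(3k^2)^d$ values $z$. Testing against $1$-Lipschitz functions that vanish at $0$ gives
\[
 \cW(\nu_n,\nu)\le\int|x-q(x)|\,(\nu_n+\nu)(dx)+\sum_z|z|\,\big|\nu_n(q=z)-\nu(q=z)\big| .
\]
The variable $\nu_n(q=z)$ has mean $\nu(q=z)$ and variance at most $\nu(q=z)/n$. Also $\sum_z|z|^2\nu(q=z)\le1$. By the Cauchy--Schwarz inequality,
\[
 \EE\,\cW(\nu_n,\nu)\le\frac{2(\sqrt d+1)}{k}+\frac{(3k^2)^{d/2}}{\sqrt n}
 \le\big(2\sqrt d+2+12^{d/2}\big)\,r_n . \qedhere
\]
\end{proof}

\section{Proofs for the MP model}
\label{app:MP}

\begin{proof}[Proof of Theorem~\ref{thm:MP}]
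The bounds on $\delta^\pi$ follow from~\eqref{eq:moment} and Lemma~\ref{lem:LLN}.

\medskip\noindent{\bf Step 1: Non-cooperative agents.}
A deviation moves one atom of $\mu^{N,\NC}_t$ and leaves $\mu^{N,\CO}_t$ unchanged. Hence~\eqref{eq:compare} holds with $J^\NC$, $N^\NC$ and $\delta^\NC+\delta^\CO$ in place of $J$, $N$ and $\delta_N$. The absorption step used only~\eqref{eq:compare}, optimality and the nonnegativity of the costs, so it gives $\epsilon^\NC$.

\medskip\noindent{\bf Step 2: Cooperative agents.}
No deviation of the group changes $\mu^{N,\NC}_t$. For every cooperative profile, the $i$-th bracket in~\eqref{eq:group} is therefore within $c\,\delta^\NC$ of $J^\CO(\alpha^{i,\CO})$. The latter is at least $V^\CO$, with equality for the induced profile. Averaging over $i$ gives $\epsilon^\CO=2c\,\delta^\NC$.
\end{proof}

\section{Proofs for the variants}
\label{app:variants}

\subsection{Randomized controls}
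\label{app:rand}

Drawing extra randomness from a short initial piece of the noise is a known device for comparing weak and strong formulations; see \citet{DPT22}. We use the Brownian bridge, which lets us reproduce the later marginal laws exactly.

\begin{proof}[Proof of Proposition~\ref{prop:rand}]
Let $0<h<T/2$. The bridge $b=(W_t-\frac thW_h)_{t\le h}$ is independent of $(\zeta,(W_t)_{t\ge h})$. Its law is atomless, so some Borel function $(U',b')$ of $b$ has the law of $(U,b)$. Set $W'_t=b'_t+\frac thW_h$ for $t\le h$ and $W'_t=W_t$ for $t>h$. Then $(U',\zeta,W')$ has the law of $(U,\zeta,W)$.

The process $\alpha'_t=a(t,U',\zeta,W'_{\cdot\wedge t})$ is determined by $\zeta$ and by $W$ up to time $t\vee h$. Hence the control
\[
 \alpha^h_t=\alpha'_t\,\mathbf 1_{\{t>h\}}+\alpha'_{t-h}\,\mathbf 1_{\{h<t\le2h\}}
\]
is adapted to $(\zeta,W)$. For $t\ge2h$ its state equals $\zeta+\int_0^t\alpha'_sds+\sigma W'_t$, which has the law of $X^\alpha_t$. The expected cost $F_t$ depends only on this law, so
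\[
 J(\alpha^h;\mu)\le J(\alpha;\mu)+\frac12\,\EE\int_0^{2h}|\alpha_t|^2dt+2h\|F\|_\infty .
\]
Let $h\to0$. The same construction applies to $J^\NC$ and $J^\CO$.
\end{proof}

\subsection{Empirical cooperative cost}
\label{app:emp}

Step~3 below is the recoupling construction of \citet{Mun26}. We delay the controls by one time step, so that its error can be bounded by a conditional law of large numbers, as in \citet{LT26}.

\begin{proof}[Proof of Theorem~\ref{thm:emp}]
Nothing changes for the non-cooperative agents. We write $n=N^\CO$ and drop the superscript $\CO$ from the controls, the dynamics and the value.

\medskip\noindent{\bf Step 1: Reduction.}
The function $\Phi_t(\nu)=\int F^\CO_t(x,\hat\mu^\NC_t,\nu)\,\nu(dx)$ is nonnegative and $2L$-Lipschitz. For a cooperative profile $\ualpha$ with empirical distribution $\mu^n_t$, put
\[
 \bar\cE=\frac1n\sum_i\cE(\alpha^i),\qquad K(\ualpha)=\bar\cE+\EE\int\Phi_t(\mu^n_t)\,\tau(dt).
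\]
The group's cost is within $c\,\delta^\NC$ of $K(\ualpha)$, and $K(\hat\ualpha)\le V+2c\,\delta^\CO$. It suffices to prove $K(\ualpha)\ge V-Cr_n^{1/3}$ for every $\ualpha$.

\medskip\noindent{\bf Step 2: Delay.}
Fix an integer $p\ge1$, and let $h=T/p$ and $t_k=kh$. Let $Z^i$ be the state of agent $i$ under the control $\beta^i_t=\alpha^i_{t-h}\mathbf 1_{\{t>h\}}$, and let $\nu_t$ be the empirical distribution of the $Z^i_t$. Since $X^i_t-Z^i_t=\int_{(t-h)^+}^t\alpha^i_s\,ds$,
\begin{equation}
\label{eq:delay}
 \EE\,\cW(\mu^n_t,\nu_t)\le\sqrt{2h\bar\cE}.
\end{equation}
For $t\in(t_k,t_{k+1}]$, conditionally on $\cF_{t_k}$, the $Z^i_t$ are independent Gaussian vectors with means $Z^i_{t_k}+\int_{t_k}^t\beta^i_sds$ and covariance $(t-t_k)\sigma\sigma^\top$. Let $\bar\nu_t$ be the average of these conditional laws, let $\bar\nu_0=\cL(\zeta)$, and set $e_t=\cW(\nu_t,\bar\nu_t)$. We apply Lemma~\ref{lem:LLN}, conditionally when $t>0$. Jensen's inequality and~\eqref{eq:moment} then give
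\begin{equation}
\label{eq:e}
 \EE\,e_t\le Cr_n\big(1+\sqrt{\bar\cE}\big),\qquad 0\le t\le T.
\end{equation}

\medskip\noindent{\bf Step 3: A mean field control for each realization.}
Fix $\omega$ such that all the paths $\alpha^i(\omega)$ are square-integrable. In this step $\alpha^i$, $\beta^i$, $Z^i$, $\mu^n$, $\nu$, $\bar\nu$ and $e$ are evaluated at $\omega$ and are thus deterministic. On another probability space, take a representative agent with data $(\zeta,W)$ and independent uniform variables $U_0,\dots,U_{p-1}$. We construct her control $\gamma$ and her state $Y$ recursively, writing $\rho_t=\cL(Y_t)$.

At time $t_k$, lift an optimal coupling of $\rho_{t_k}$ and $\nu_{t_k}$ to the labels, splitting mass equally among coinciding atoms. This gives a Borel function $I_k$ of $(Y_{t_k},U_k)$ that is uniform on $[n]$ and makes $(Y_{t_k},Z^{I_k}_{t_k})$ an optimal coupling. On $(t_k,t_{k+1}]$, use $\gamma_t=\beta^{I_k}_t$.

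The label $I_k$ is independent of the later increments of $W$. So for $t\in(t_k,t_{k+1}]$, the variable $Z^{I_k}_{t_k}+Y_t-Y_{t_k}$ has law $\bar\nu_t$. Coupling it with $Y_t$ gives $\cW(\rho_t,\bar\nu_t)\le\cW(\rho_{t_k},\nu_{t_k})$. Since $\cW(\rho_0,\nu_0)=e_0$, induction on $k$ yields
\[
 \cW(\rho_t,\nu_t)\le e_t+\sum_{k<p}e_{t_k},\qquad 0\le t\le T.
\]
Each $I_k$ is uniform, so $\cE(\gamma)\le\frac1{2n}\sum_i\int_0^T|\alpha^i_t|^2dt$. The control $\gamma$ is randomized, so $V\le J^\CO(\gamma)=\cE(\gamma)+\int\Phi_t(\rho_t)\,\tau(dt)$ by Proposition~\ref{prop:rand}. Therefore
\[
 V\le\frac1{2n}\sum_i\int_0^T|\alpha^i_t|^2dt
 +\int\Big[\Phi_t(\mu^n_t)+2L\Big(\cW(\mu^n_t,\nu_t)+e_t+\sum_{k<p}e_{t_k}\Big)\Big]\tau(dt).
\]

\medskip\noindent{\bf Step 4: Absorption.}
The last inequality holds for almost every $\omega$, and its right-hand side does not involve $\gamma$. We may thus take expectations without any measurable selection. Write $K=K(\ualpha)$. Using~\eqref{eq:delay}, \eqref{eq:e} and $\sqrt{\bar\cE}\le1+K$, we obtain
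\[
 V\le K+\eta\,(1+K),\qquad \eta=C\big(p^{-1/2}+p\,r_n\big).
\]
This reads $(1+\eta)(V-K)\le\eta(1+V)$, so $V-K\le\eta(1+V)$. The choice $p=\lceil r_n^{-2/3}\rceil$ gives $V-K\le Cr_n^{1/3}$.
\end{proof}

\end{document}
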